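# A Sandwich Proof of the Guarantees of Doubly Mild Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly Mild Generalization (DMG) is an offline reinforcement learning method whose Bellman target blends a maximum over dataset actions with a maximum over nearby actions. Its policy is guaranteed to match the in-sample optimal policy under oracle generalization, and to lose little under worst-case generalization. We derive both guarantees from one observation: the blended target lies between its two maxima, so it can be compared directly with the values of policies. The oracle guarantee then takes one chain of inequalities. The worst-case guarantee takes the same chain and a Lipschitz estimate, and needs no occupancy measures, induction over iterates or overestimation bound. It also comes with an explicit and optimal constant. The original proof of the worst-case bound treats the reward as a function of the state. We recover that bound, show that it fails for general action-dependent rewards, and prove the corrected form.

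## 1 Introduction

Offline reinforcement learning (RL) learns from a fixed dataset, so the values of unseen actions are known only through generalization. In-sample methods never query these values [2]. The DMG method of Mao, Wang, Qu, Jiang and Ji [1] queries them near the data and gives them weight $\lambda$ in the Bellman target. Its main theoretical result is a performance guarantee in two scenarios, oracle generalization [1, Theorem 3] and worst-case generalization [1, Theorem 5].

However, the two cases are proved by separate arguments, and both go through a comparison of Q iterates. The oracle case uses two monotonicity lemmas, an induction and a passage to the limit. The worst case uses two more lemmas and a second induction to bound overestimation. It then locates the learned action by contradiction, and finishes with an occupancy perturbation bound imported from [3, 4].

This work shows that the Q iterates need not be compared at all. We place the Bellman target itself between the value functions of two policies, using an elementary lemma. One application of the lemma gives the oracle guarantee, and two give the worst-case guarantee. For completeness we also prove the contraction and overestimation statements [1, Theorems 2 and 4]. No result of [1] is assumed, and the only external tool is the contraction mapping theorem.

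## 2 Preliminaries

**RL.** Consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with $\mathcal A\subseteq\mathbb R^d$, rewards in $[0,R_{\max}]$ and $\gamma\in[0,1)$. For $W:\mathcal S\to\mathbb R$, define the backup

$$\mathcal BW(s,a):=R(s,a)+\gamma\sum_{s'}P(s'|s,a)W(s').$$

The value function of a deterministic policy $\pi$ takes values in $[0,R_{\max}/(1-\gamma)]$ and satisfies $V^\pi(s)=\mathcal BV^\pi(s,\pi(s))$. The return is $J(\pi)=\mathbb E_{s\sim d_0}V^\pi(s)$, and $\pi^*$ denotes an optimal policy.

**Offline RL.** Let $I(s)$ be the set of actions recorded at $s$ in the finite dataset $\mathcal D$. We write $(s,a)\in\mathcal D$ for $a\in I(s)$. The operators of [1] require $I(s)\neq\emptyset$ at every state under consideration, so $\mathcal S$ is finite, as in the proofs of [1]. Appendix A.4 covers general state spaces. A deterministic policy $\nu$ is *in-sample* if $\nu(s)\in I(s)$ for all $s$.

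**DMG.** Let $G(s)$ be the support of the mildly generalized policy of [1]. By definition, $I(s)\subseteq G(s)$, and each action of $G(s)$ is within distance $\epsilon_a$ of an action of $I(s)$. For $\lambda\in[0,1]$, put

$$W_Q(s):=\lambda\max_{a\in G(s)}Q(s,a)+(1-\lambda)\max_{a\in I(s)}Q(s,a).$$

The DMG operator is $\mathcal T_{\rm DMG}Q:=\mathcal BW_Q$. The in-sample operator $\mathcal T_{\rm In}$ is the case $\lambda=0$, restricted to $\mathcal D$. We write $Q^*_{\rm In}$ for its fixed point (see Theorem 1) and $\pi^*_{\rm In}$ for a greedy policy of $Q^*_{\rm In}$ over $I(s)$. Set $\epsilon_{\mathcal D}:=J(\pi^*)-J(\pi^*_{\rm In})$.

## 3 Sandwich Bounds for Doubly Mild Generalization

Section 3.1 presents the comparison principle. Section 3.2 applies it to oracle generalization, and Section 3.3 to worst-case generalization. All proofs are in Appendix A.

### 3.1 Sandwiching the Bellman Target

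Let $\pi$ be greedy for $Q$ over $G(s)$. Since $I(s)\subseteq G(s)$, the target $W_Q(s)$ lies between the two maxima that define it. Hence

$$Q(s,\pi^*_{\rm In}(s))\le W_Q(s)\le Q(s,\pi(s)).\tag{1}$$

This is the only property of the blend that our performance proofs use. The following standard principle turns such inequalities into comparisons of policies.

**Lemma 1 (Sandwich).** *Let $\pi_1,\pi_2$ be deterministic policies, $W:\mathcal S\to\mathbb R$ and $c\ge0$. Suppose that, for all $s$,*

$$\mathcal BW(s,\pi_1(s))\le W(s)\le\mathcal BW(s,\pi_2(s))+c.$$

*Then $V^{\pi_1}\le W\le V^{\pi_2}+c/(1-\gamma)$.*

### 3.2 Oracle Generalization

**Assumption 1 (Oracle generalization).** The update $Q\mapsto\mathcal T_{\rm DMG}Q$ is exact at every $(s,a)$ with $a\in G(s)$.

**Theorem 1 (Contraction; Lemma 1 and Theorem 2 of [1]).** *In the supremum norm, $\mathcal T_{\rm In}$ is a $\gamma$-contraction on $\mathcal D$. Under Assumption 1, $\mathcal T_{\rm DMG}$ is a $\gamma$-contraction on $\{(s,a):a\in G(s)\}$. The iterates of each operator converge from any bounded function to its unique bounded fixed point.*

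Let $Q^*_{\rm DMG}$ be the fixed point of $\mathcal T_{\rm DMG}$, and let $\pi^*_{\rm DMG}$ be greedy for it over $G(s)$.

**Theorem 2 (Performance; Theorem 3 of [1]).** *Under Assumption 1, $V^{\pi^*_{\rm DMG}}(s)\ge V^{\pi^*_{\rm In}}(s)$ for every state $s$.*

For $Q=Q^*_{\rm DMG}$, inequality (1) is already the hypothesis of Lemma 1 with $c=0$.

### 3.3 Worst-case Generalization

Now the update is exact only on the data. The iterates satisfy $\hat Q^{k+1}=\mathcal T_{\rm DMG}\hat Q^k$ on $\mathcal D$, with $\hat Q^0=Q^0$. Elsewhere they are arbitrary, subject to the assumptions of [1] below.

**Assumption 2 (Lipschitz $Q$).** Each $\hat Q^k$, $k\ge0$, is $K_Q$-Lipschitz in the action.

**Assumption 3 (Lipschitz $P$).** For all $s,s'$, the map $a\mapsto P(s'|s,a)$ is $K_P$-Lipschitz.

Write $Q^k_{\rm In}:=\mathcal T_{\rm In}^kQ^0$.

**Theorem 3 (Limited overestimation; Theorem 4 of [1]).** *Under Assumption 2, for all $k\ge0$ and $(s,a)\in\mathcal D$,*

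$$0\le\hat Q^k(s,a)-Q^k_{\rm In}(s,a)\le\frac{\lambda\epsilon_aK_Q\gamma}{1-\gamma}(1-\gamma^k).$$

As in [1], the learned function is $\hat Q=\lim_k\hat Q^k$, and the learned policy $\hat\pi$ is greedy for $\hat Q$ over $G(s)$. Appendix A.4 treats iterates that do not converge. Define

$$C:=\frac{\gamma|\mathcal S|}{2(1-\gamma)},\qquad \omega(\epsilon):=\sup_{s,\ \|a-b\|\le\epsilon}|R(s,a)-R(s,b)|.$$

There are finitely many in-sample policies $\nu$. Let $\delta$ be the smallest positive value of $J(\pi^*_{\rm In})-J(\nu)$, with $\delta=\infty$ if there is none. It depends only on the MDP and the dataset.

**Theorem 4 (Performance lower bound; Theorem 5 of [1]).** *Under Assumptions 2 and 3, for every $\epsilon_a\ge0$,*

$$J(\hat\pi)\ge J(\pi^*)-\frac{CK_PR_{\max}\epsilon_a+\omega(\epsilon_a)+K_Q\epsilon_a}{1-\gamma}-\epsilon_{\mathcal D}.\tag{2}$$

*If $K_Q\epsilon_a<(1-\gamma)\delta$, the term $K_Q\epsilon_a$ can be deleted. In particular, if the reward depends only on the state, then for all sufficiently small $\epsilon_a$,*

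$$J(\hat\pi)\ge J(\pi^*)-\frac{CK_PR_{\max}}{1-\gamma}\epsilon_a-\epsilon_{\mathcal D}.\tag{3}$$

The proof does not use Theorem 3. It rounds $\hat\pi$ to a nearby in-sample policy $\mu$, and applies Lemma 1 first to the pair $(\pi^*_{\rm In},\mu)$ and then to the pair $(\mu,\hat\pi)$.

Inequality (3) is the bound of [1], where $C$ is left unspecified. That paper defines rewards as $R(s,a)$, but its proof of (3) uses a state reward $r(s)$. The next result shows that some restriction on the reward is necessary.

**Proposition 1 (Sharpness).** *Let $\gamma\in(0,1)$ and let $|\mathcal S|$ be even.*

1. *For state rewards, (3) can fail for all small $\epsilon_a>0$ if $C$ is replaced by any smaller constant.*
2. *There is an MDP with action-dependent rewards in which, under Assumptions 2 and 3, inequality (3) fails for all small $\epsilon_a>0$, whatever constant is used.*

If $R$ is $K_R$-Lipschitz in the action, as in Assumption 8 of [1], then $\omega(\epsilon_a)\le K_R\epsilon_a$. For $K_PR_{\max}>0$, Theorem 4 then gives (3) with the constant $C+K_R/(K_PR_{\max})$.

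## 4 Discussions and Related Work

**Comparison with the original proofs.** The only earlier proofs of Theorems 2 and 4 that we know are those of [1]. Table 1 lists what each argument needs.

*Table 1: Ingredients of the two performance guarantees.*

| Guarantee | Proof in [1] | This work |
|---|---|---|
| Oracle | Two monotonicity lemmas; induction on iterates; limits of both iterations | Inequality (1); Lemma 1 |
| Worst case | Two lemmas; overestimation induction; limit of the in-sample iteration; action-gap contradiction; cited occupancy bound | Inequality (1); Lemma 1 twice; finiteness of the set of in-sample policies |

The new route also avoids a faulty step. The oracle proof in [1] equates $V^{\pi^*_{\rm DMG}}(s)$ with $\max_{a\in G(s)}Q^*_{\rm DMG}(s,a)$, and these can differ when $\lambda<1$. Take one state, a dataset action with reward $0$, and one further action in $G(s)$ with reward $1$. The two quantities are then $1/(1-\gamma)$ and $1+\gamma\lambda/(1-\gamma)$. The theorem itself is correct.

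**Connection to classical comparison arguments.** Lemma 1 is not new. It is the monotonicity principle of discounted dynamic programming [5], which also underlies Bellman residual bounds [6]. The closest precedent for the oracle argument is due to Shani, Efroni and Mannor [7, Proposition 3]. For a backup that blends a maximum with a fixed policy, they show that the greedy policy improves on the mixture. Step 2 in our proof of Theorem 4 is the usual simulation-lemma estimate [8]. The example for Proposition 1 adapts the tightness example of Lobel and Parr [9]. Our contribution is to apply these tools to $W_Q$ and the rounded policy, which makes the comparison of Q iterates unnecessary.

**Connection to neighborhood methods.** Comparing a policy with nearby dataset actions is an idea found in [1, 4] and in [10, Proposition 1], where it is carried out through state occupancies. Yang et al. [11] study a smoothed relative of DMG. They obtain a conditional performance criterion from the performance-difference lemma, and bound the iterates by a scalar recursion. Our proof of Theorem 3 is that recursion, which is also the induction of [1] in condensed form. We claim no new idea for Theorems 1 and 3.

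## 5 Conclusion and Limitations

Both performance guarantees of DMG follow from the position of its target between two maxima. The argument gives an optimal constant, a bound for every radius $\epsilon_a$, and the term needed for action-dependent rewards.

Like the original results, ours concern exact backups rather than neural network training. We do not revisit Theorem 1 of [1], a Taylor expansion that motivates Assumption 1 and is not used in the proofs of the guarantees.

## References

[1] Y. Mao, Q. Wang, Y. Qu, Y. Jiang and X. Ji. Doubly mild generalization for offline reinforcement learning. NeurIPS, 2024. arXiv:2411.07934.

[2] I. Kostrikov, A. Nair and S. Levine. Offline reinforcement learning with implicit Q-learning. ICLR, 2022.

[3] H. Xiong, T. Xu, L. Zhao, Y. Liang and W. Zhang. Deterministic policy gradient: Convergence analysis. UAI, 2022.

[4] Y. Ran, Y.-C. Li, F. Zhang, Z. Zhang and Y. Yu. Policy regularization with dataset constraint for offline reinforcement learning. ICML, 2023. arXiv:2306.06569.

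[5] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[6] R. J. Williams and L. C. Baird III. Tight performance bounds on greedy policies based on imperfect value functions. Yale Workshop on Adaptive and Learning Systems, 1994.

[7] L. Shani, Y. Efroni and S. Mannor. Exploration conscious reinforcement learning revisited. ICML, 2019. arXiv:1812.05551.

[8] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[9] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[10] Y. Mao, Y. Qu, Q. Wang and X. Ji. Adaptive neighborhood-constrained Q learning for offline reinforcement learning. NeurIPS, 2025. arXiv:2511.02567.

[11] Y. Yang, Z. Chen, M. Lv, H. Li, Z. Ruan and L. Yang. Convex-hull-neighborhood smooth dual generalization: Controlling local correction propagation in offline RL. arXiv:2608.03108, 2026.

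## Appendix A Proofs

### A.1 Proof of Lemma 1

Combine each hypothesis with the corresponding identity $V^{\pi_i}(s)=\mathcal BV^{\pi_i}(s,\pi_i(s))$. The rewards cancel, and maximizing over states gives

$$\max(V^{\pi_1}-W)\le\gamma\max(V^{\pi_1}-W),\qquad \max(W-V^{\pi_2})\le c+\gamma\max(W-V^{\pi_2}).$$

Since $\gamma<1$, the first maximum is at most $0$ and the second is at most $c/(1-\gamma)$. ∎

### A.2 Proofs under Oracle Generalization

**Proof of Theorem 1.** If $|Q_1-Q_2|\le t$ on the relevant domain, each maximum in the target changes by at most $t$. Hence $|W_{Q_1}-W_{Q_2}|\le t$ and $|\mathcal BW_{Q_1}-\mathcal BW_{Q_2}|\le\gamma t$. The contraction mapping theorem gives the rest. ∎

**Proof of Theorem 2.** Let $Q=Q^*_{\rm DMG}$ and $W=W_Q$. Since $Q(s,a)=\mathcal BW(s,a)$ for $a\in G(s)$, inequality (1) reads

$$\mathcal BW(s,\pi^*_{\rm In}(s))\le W(s)\le\mathcal BW(s,\pi^*_{\rm DMG}(s)).$$

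Lemma 1 with $c=0$ gives $V^{\pi^*_{\rm In}}\le W\le V^{\pi^*_{\rm DMG}}$. ∎

### A.3 Proofs under Worst-case Generalization

**Proof of Theorem 3.** Each action of $G(s)$ is within $\epsilon_a$ of $I(s)$, so the two maxima in $W_{\hat Q^k}(s)$ differ by at most $K_Q\epsilon_a$. If $0\le\hat Q^k-Q^k_{\rm In}\le e_k$ on $\mathcal D$, it follows that

$$0\le W_{\hat Q^k}(s)-\max_{a\in I(s)}Q^k_{\rm In}(s,a)\le e_k+\lambda K_Q\epsilon_a.$$

Applying $\mathcal B$ shows that we may take $e_{k+1}=\gamma(e_k+\lambda K_Q\epsilon_a)$. With $e_0=0$, this recursion gives the stated bound. ∎

**Proof of Theorem 4.** The iterates are uniformly Lipschitz and $G(s)$ is bounded, so their convergence is uniform on $G(s)$. Thus $\hat Q$ is $K_Q$-Lipschitz and $\hat Q=\mathcal BW$ on $\mathcal D$, where $W:=W_{\hat Q}$. For each $s$, choose $\mu(s)\in I(s)$ with $\|\mu(s)-\hat\pi(s)\|\le\epsilon_a$.

*Step 1: from $\pi^*_{\rm In}$ to $\mu$.* By (1) and the Lipschitz property,

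$$\hat Q(s,\pi^*_{\rm In}(s))\le W(s)\le\hat Q(s,\hat\pi(s))\le\hat Q(s,\mu(s))+K_Q\epsilon_a.$$

The first and last actions are in the dataset, where $\hat Q=\mathcal BW$. Lemma 1 therefore gives

$$J(\pi^*_{\rm In})-J(\mu)\le\frac{K_Q\epsilon_a}{1-\gamma}.\tag{4}$$

If the right side is less than $\delta$, then the left side is at most $0$, by the definition of $\delta$.

*Step 2: from $\mu$ to $\hat\pi$.* Put $h=R_{\max}/(2(1-\gamma))$, so that $|V^\mu-h|\le h$. Transition probabilities sum to one, so Assumption 3 gives

$$\begin{aligned}
V^\mu(s)-\mathcal BV^\mu(s,\hat\pi(s))
&=R(s,\mu(s))-R(s,\hat\pi(s))\\
&\quad+\gamma\sum_{s'}\big[P(s'|s,\mu(s))-P(s'|s,\hat\pi(s))\big]\big(V^\mu(s')-h\big)\\
&\le\omega(\epsilon_a)+\gamma|\mathcal S|K_P\epsilon_ah .
\end{aligned}$$

Since $\gamma|\mathcal S|h=CR_{\max}$, Lemma 1 with $(\pi_1,W,\pi_2)=(\mu,V^\mu,\hat\pi)$ gives

$$J(\mu)-J(\hat\pi)\le\frac{CK_PR_{\max}\epsilon_a+\omega(\epsilon_a)}{1-\gamma}.\tag{5}$$

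Adding (4), (5) and $J(\pi^*)-J(\pi^*_{\rm In})=\epsilon_{\mathcal D}$ proves (2). When $K_Q\epsilon_a<(1-\gamma)\delta$, Step 1 lets us replace the right side of (4) by $0$. For state rewards $\omega=0$, which gives (3). ∎

**Proof of Proposition 1.** Take $m$ good states, $m$ bad states, $\mathcal A=[0,1]$ and $R_{\max}=1$, and start at a good state. Bad states are absorbing and pay $0$. At a good state, action $a$ pays $r(a)\in[0,1]$, where $r(0)=1$. It leads to each good state with probability $(1-a)/m$ and to each bad state with probability $a/m$. Thus $K_P=1/m$.

Let $I(s)=\{0\}$ and $G(s)=[0,\epsilon_a]$. Always playing $0$ is optimal, so $J(\pi^*)=1/(1-\gamma)$ and $\epsilon_{\mathcal D}=0$. Define

$$\hat Q^k(s,a)=q_k(s)+a,\qquad q_0=0,\qquad q_{k+1}(s)=\mathcal Bq_k(s,0)+\gamma\lambda\epsilon_a.$$

These iterates are $1$-Lipschitz and obey the DMG update on $\mathcal D$. They converge because $q_k\mapsto q_{k+1}$ is a contraction. The greedy policy is $\hat\pi\equiv\epsilon_a$, so

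$$J(\pi^*)-J(\hat\pi)=\frac1{1-\gamma}-\frac{r(\epsilon_a)}{1-\gamma+\gamma\epsilon_a}.$$

For $r\equiv1$, this loss is asymptotic to $\gamma\epsilon_a/(1-\gamma)^2=CK_PR_{\max}\epsilon_a/(1-\gamma)$ as $\epsilon_a\to0$. This proves part 1. For $r(a)=1-\sqrt a$, the loss is at least $\sqrt{\epsilon_a}/(1-\gamma)$, which exceeds any fixed multiple of $\epsilon_a$ for small $\epsilon_a$. This proves part 2. ∎

### A.4 Extension to Non-convergent Iterates and General State Spaces

The results above do not depend on this subsection. It shows that the bound survives without convergence of $\hat Q^k$, under the action-gap condition used in the proof in [1]. The gap comparison below is taken from that proof.

Put $U(s)=\max_{a\in I(s)}Q^*_{\rm In}(s,a)$, so that $Q^*_{\rm In}=\mathcal BU$ on $\mathcal D$. Let $\Delta$ be the infimum of the positive values of $U(s)-Q^*_{\rm In}(s,a)$ on $\mathcal D$. Suppose that Assumptions 2 and 3 hold and that

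$$\eta:=K_Q\epsilon_a\Big(1+\frac{\lambda\gamma}{1-\gamma}\Big)<\Delta.$$

Let $\hat\pi$ be greedy for $\hat Q^k$, and round it to $\mu$ as before. The chain in Step 1 gives $\hat Q^k(s,\pi^*_{\rm In}(s))\le\hat Q^k(s,\mu(s))+K_Q\epsilon_a$. By Theorems 1 and 3, uniformly in $s$ as $k\to\infty$,

$$U(s)\le Q^*_{\rm In}(s,\mu(s))+\eta+o(1).$$

For large $k$ this forces $U(s)=Q^*_{\rm In}(s,\mu(s))=\mathcal BU(s,\mu(s))$ at every state. Lemma 1 with $(\pi_1,W,\pi_2)=(\pi^*_{\rm In},U,\mu)$ and $c=0$ gives $J(\pi^*_{\rm In})\le J(\mu)$. Step 2 is unchanged. Hence (2) holds without the term $K_Q\epsilon_a$ for every sufficiently large $k$.

This argument and the proofs of Lemma 1 and Theorems 1–3 also apply to a general state space. Take all functions bounded and measurable and all policies measurable, and replace maxima over states by suprema. For Assumption 3 and Step 2, read $P$ as a density with respect to a measure of finite total mass $|\mathcal S|$.
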